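# Learning Horn Formulas and Monotone DNF from a Persistently Noisy Teacher via Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that exactly learns Horn formulas and monotone DNF formulas from equivalence queries and from membership queries corrupted by persistent random noise. Errors may go in both directions, their rate may be inverse-polynomially close to $1/2$, and all but an inverse-polynomial fraction of the answers may be missing. This settles the two-sided case left by Angluin and Slonim (1994), who handled omissions and some one-sided errors for monotone DNF. The main step is to place a batch of unknown labels on the diagonal of a matrix whose other entries are further queries. As with the Page matrix of a time series, we limit the overlap between entries, so that the noise has small spectral norm. The structure of the target then determines almost all of the diagonal. A second application of this idea shows that decision trees, and all functions with both a short DNF and a short CNF, are PAC learnable from such a teacher under every distribution. For two-sided persistent errors, the earlier guarantee for these classes assumed the uniform distribution.

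## 1 Introduction

Membership queries make several basic concept classes efficiently learnable, among them monotone DNF [2, 20], Horn formulas [3] and decision trees [8]. These algorithms trust every answer. A teacher who errs independently each time can be corrected by repeating the question. An expert or a trained model, however, will usually repeat the mistake.

Specifically, we consider an unknown $f:\{0,1\}^n\to\{0,1\}$ and a teacher who answers from a truth table of $f$ that was randomly corrupted once and for all. There are two objectives: (1) *exact learning*, that is, identifying $f$ with the help of equivalence queries; and (2) *distribution-free learning*, that is, approximating $f$ with the help of random examples.

Our approach comes from time series analysis, where each value is also observed at most once. Agarwal, Amjad, Shah and Shen [1] de-noise a series by arranging it in a Page matrix. The more familiar Hankel matrix repeats each observation many times. The Page matrix has no repetitions, so it retains the structure of the signal while its noise stays independent. We arrange the answers of a faulty teacher according to the same principle.

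### 1.1 Overview of contributions

**A batch of queries as a matrix.** Given distinct points $x_1,\dots,x_k$, we form a matrix with diagonal $f(x_1),\dots,f(x_k)$. For Horn formulas, entry $(a,b)$ is the value of $f$ at the intersection of $x_a$ and $x_b$. For decision trees, it is the value at a prefix of $x_a$ followed by a suffix of $x_b$. Unlike the matrices of [1], these need not have low rank for the classes we treat. They do contain large constant blocks along the diagonal, and we show that this suffices to recover almost all of the labels (Theorems 4.1 and 4.2).

**Overlapping entries.** Many pairs of points may have the same intersection, which correlates the noise. We delete the frequently repeated entries. If this destroys a constant block, the repeated points themselves supply a short list of valid clauses that accounts for most of the block.

**Exact learning.** Horn formulas are exactly learnable in expected polynomial time, with Horn formulas as hypotheses (Theorem 4.3). The same holds for monotone DNF, with monotone DNF hypotheses. Neither the size of the target nor the noise rates need be known.

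**Learning under any distribution.** We give a condition under which a noise-free PAC learner can be made to tolerate persistent noise (Theorem 4.4). It applies to decision trees, to functions with polynomial DNF and CNF size, and to DNF with $O(\log n)$ terms.

### 1.2 Related works

**Missing answers.** Angluin and Slonim [5] learn monotone DNF exactly when a constant fraction of the answers is missing at random, and extend their algorithm to some one-sided errors. Bshouty and Eiron [9] need only an inverse-polynomial fraction of the answers. Omissions have also been handled for $k$-term DNF [14] and for finite automata [10]. To our knowledge, no polynomial-time exact or distribution-free learner was known for monotone DNF with two-sided errors at any positive constant rate. For Horn formulas we know of none even with omissions alone.

**Persistent random errors.** Goldman, Kearns and Schapire [13] introduced this noise model and identified certain read-once formulas in it. Under the uniform distribution, Ron and Rubinfeld [18] learn automata, and Jackson, Shamir and Shwartzman [16] learn DNF. The latter result covers all of our classes, but only for that distribution. Ye et al. [23] study such noise experimentally. Under hardness assumptions, Feldman and Shah [12] show that errors are strictly harder to tolerate than omissions, and omissions harder than correct answers. Some structure of the class must therefore be used.

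**Few malicious errors.** The algorithms of [4, 6] tolerate arbitrary errors at a cost polynomial in their number. Our teacher is wrong on a constant fraction of the cube.

**Borrowed techniques.** Besides the principle from [1], we use four earlier ideas. Unverified points are put into the hypothesis and left for counterexamples to remove, as in [5]. The update of our exact learner and its invariant are those of Angluin, Frazier and Pitt [3]. Our semidefinite program is a variant of the Lovász theta function [17]; see [11, 22] for related uses. Running separate learners on subcubes to confine errors follows [6].

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and regard a point of $\{0,1\}^n$ both as a string and as a subset of $[n]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The indicator vector of $S$ is $1_S$, and $J$ is the all-ones matrix. The notation $\tilde O$ hides logarithmic factors.

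### 1.4 Organization

Section 2 defines the model, and Section 3 describes the algorithms. Section 4 states their guarantees, which Section 5 applies to specific classes. Proofs are in the appendices.

## 2 Learning from a Faulty Teacher

### 2.1 Problem setup

The teacher holds independent bits $O(x)$, one for each $x\in\{0,1\}^n$, with
$$\Pr[O(x)=1]=q_{f(x)},\qquad q_1-q_0\ge\gamma>0 .$$
A membership query at $x$ always returns $O(x)$. For example, suppose that a point is answered with probability $p$, and that an answer is wrong with probability $\eta<1/2$. Reading a missing answer as $0$ gives $\gamma=p(1-2\eta)$.

Put $\sigma=1/\gamma$ and
$$Y(x)=\frac{O(x)-q_0}{q_1-q_0},\qquad \xi(x)=Y(x)-f(x).$$
The $\xi(x)$ are independent with mean zero, and $|Y(x)|$, $|1-Y(x)|$ and $|\xi(x)|$ are at most $\sigma$. We assume that $q_0$, $q_1$ and a size bound $s$ are known. Section 5.4 removes this assumption for exact learning.

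In **exact learning**, an equivalence query either confirms that a hypothesis equals $f$ or returns a point where they differ. As in [5], counterexamples are correct and are chosen by an on-line adversary. It knows $f$ and the whole history, but not the answers to membership queries that have not yet been asked.

In **PAC learning**, the learner receives examples $(x,f(x))$, with $x$ drawn from an arbitrary unknown distribution $D$ independently of $O$. With probability $1-\delta$, it must reach error at most $\varepsilon$ under $D$.

### 2.2 What is required of matrix estimation

A single label cannot always be recovered from the teacher. The zero function and the conjunction of all variables differ at one point, and the teacher holds one noisy bit about that point. We therefore ask for a *decoder*: a procedure that receives a large batch of distinct points, asks polynomially many membership queries, and labels almost all of the batch correctly.

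## 3 Algorithm

### 3.1 Notations and definitions

A *rule* is a pair $(A,h)$ with $A\subseteq[n]$ and head $h\in[n]\cup\{\bot\}$. It *fires* on $x$ if $A\subseteq x$ and $h\notin x$, where $\bot$ belongs to no point. Thus a rule fires exactly when the Horn clause $A\to h$ is violated.

A disjunction of rules is the negation of a Horn formula. If all heads are $\bot$, it is a monotone DNF. Negating both $f$ and $O$ preserves the noise model, so we represent Horn targets as disjunctions of rules, called the *target rules*.

### 3.2 Viewing a batch of points as a matrix

**The intersection matrix.** We are given at most $k$ distinct points $x_a$. We are also given a set $\Lambda_0$ of *stale* points, containing no $x_a$, whose answers must not be used. Consider the array of points $x_a\cap x_b$. The pair $(a,b)$ is *kept* if the point $w=x_a\cap x_b$ lies outside $\Lambda_0$ and occurs at most $k^{3/4}$ times in each of rows $a$ and $b$. For kept pairs set
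$$X_{ab}=Y(x_a\cap x_b),\qquad M_{ab}=f(x_a\cap x_b),$$
and set the other entries to zero. Both matrices are symmetric.

**The Page matrix.** Cutting the truth table into $2^t$ consecutive segments gives its Page matrix
$$\big[f(uv)\big]_{u\in\{0,1\}^t,\ v\in\{0,1\}^{n-t}} .$$
A *page at cut $t$* is a list of points $x_a=u_av_a$, with $|u_a|=t$, whose prefixes $u_a$ are distinct and whose suffixes $v_a$ are distinct. For a page we set
$$X_{ab}=Y(u_av_b),\qquad M_{ab}=f(u_av_b).$$
No point is used twice in this matrix.

### 3.3 Algorithm description

**Intersection decoder.** Given $k$ and $\delta$, put
$$L=\ln\frac{8nk^2}{\delta},\qquad \tau=\sigma\sqrt{2kL},\qquad \nu=6\sigma^2\sqrt L\,k^{-1/8},\qquad \alpha=\nu^{2/3},\qquad \beta=\frac{\nu^{1/3}}{\sqrt s}.$$
Let $X$ be the intersection matrix and let $\hat e_a=1-Y(x_a)$. To *mark* an index $a$ is to declare $f(x_a)=1$.

1. For each rule of the form $(x_a\cap x_b,h)$, let $S$ be the set of indices of the batch points on which it fires. While some such $S$ has at least $k^{5/8}$ unmarked indices and satisfies $\sum_{i\in S}\hat e_i\le\tau$, mark all of $S$.
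2. Mark every $a$ with $(X\hat e)_a>\alpha k$. Let $W$ be the set of indices still unmarked.
3. Mark every $a\in W$ with $(X1_W)_a>\beta k$.

**Page decoder.** The parameter is a page size $m$.

1. At each cut $t\in\{0,\dots,n\}$, greedily build a maximal page from the remaining points. If some page has at least $m$ points, remove $m$ of them as a page and repeat. Label the final leftover points $0$.
2. For each removed page, minimize
$$c_X(P,Q)=\langle P,J-X\rangle+\langle Q,X\rangle$$
to within additive error $1$. The variables are $\pi\in[0,1]^m$ and symmetric, entrywise nonnegative matrices $P,Q$ with diagonal entries at most $1$, subject to
$$sP\succeq\pi\pi^T,\qquad sQ\succeq(1-\pi)(1-\pi)^T .$$
3. Label $x_a$ with $1$ if $\pi_a\ge1/2$, and with $0$ otherwise.

**Exact learner.** The learner keeps a list $\Lambda$ of points and a set $R$ of known zeros of $f$, both initially empty. Its hypothesis is always the disjunction of all rules $(w,h)$ with $w\in\Lambda$ that fire on no point of $R$. A counterexample with $f(x)=0$ is added to $R$. A counterexample with $f(x)=1$ is called a *miss*. The learner halts when an equivalence query succeeds.

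A *run* starts with an empty sequence of *slots* $z_1,z_2,\dots$, each of which will hold a point. It proceeds in epochs.

1. Set $\Lambda_0=\Lambda$. Ask equivalence queries until $k$ misses $x_1,\dots,x_k$ have arrived. Immediately after $x_b$ arrives, add to $\Lambda$ the point $x_b$ and all points $z_i\cap x_a\cap x_b$ with $a\le b$. Ask no membership queries during this step.
2. For each slot $i$, let $I_i$ be the set of $a$ such that $z_i\cap x_a$ was not in $\Lambda$ when $x_a$ arrived. Apply the intersection decoder to $(z_i\cap x_a)_{a\in I_i}$, with stale set $\Lambda_0$.
3. Draw $a$ uniformly from $[k]$. If $a$ is marked for some slot, take the first such slot $i$ and replace $z_i$ by $z_i\cap x_a$. Otherwise append $x_a$ as a new slot.

Put $G=s(n+1)+1$. A run is abandoned if it completes $G$ epochs or acquires $s+1$ slots. A new run then starts with the current $\Lambda$ and $R$.

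**Why the queries are deferred.** Listing a point requires no membership query. By postponing all queries to Step 2, we fix each batch before anyone has seen the noise that is used to decode it.

**PAC learner.** The parameters are $K$, $m$, and a noise-free learner $\mathcal A$ that uses at most $B$ examples and queries in total.

1. Draw a sample and call a prefix *heavy* if its frequency exceeds $1/K$. Store the labels of the heavy points, meaning the heavy prefixes of length $n$. A *cell* is the subcube given by a non-heavy prefix whose parent is heavy.
2. Draw a second sample and discard its labels. Start a copy of $\mathcal A$ in each cell that received at least $B$ points.
3. Run the copies in lockstep. In each round, each active copy requests one label in its cell, for an example or for a query. Answer the requests together using the Page decoder.
4. Output the stored labels together with the hypothesis of each copy on its cell. Use $0$ on cells whose copy was not started or exceeded its time or query bound.

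## 4 Main Results

### 4.1 Properties

**Property 4.1 ($s$-Horn).** The function $f$ is a disjunction of at most $s$ rules.

**Property 4.2 ($s$-coverable).** At every cut, the ones of the Page matrix of $f$ can be covered by $s$ all-one rectangles, and its zeros by $s$ all-zero rectangles. A rectangle is a set of rows times a set of columns, and rectangles may overlap.

### 4.2 Decoding

Under Property 4.1, call an index $a$ *exposed* if some target rule fires on $x_a$ but on no member of $\Lambda_0$ contained in $x_a$. When $\Lambda_0$ is empty, this just means $f(x_a)=1$.

**Theorem 4.1.** *Assume Property 4.1. Fix $\Lambda_0$ and at most $k$ distinct points outside it. With probability at least $1-\delta$ over the answers outside $\Lambda_0$, the intersection decoder satisfies*
$$\#\{a\text{ marked}:f(x_a)=0\}+\#\{a\text{ unmarked and exposed}\}\le7\sqrt s\,\nu^{1/3}k .$$

**Theorem 4.2.** *Assume Property 4.2, and let $m\ge\ln(1/\delta)$. With probability at least $1-\delta$, the following holds simultaneously for every $k$ and every batch of $k$ distinct points. The number of errors of the Page decoder is at most*
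$$15s\Big(\frac{\sigma^2n}{m}\Big)^{1/4}k+3nm^2 .$$

In both theorems, a batch of polynomial size achieves any desired inverse-polynomial error fraction.

### 4.3 Exact learning

**Theorem 4.3.** *Assume Property 4.1. Set $\delta=\rho=1/(4sG)$, and let $k$ be the least integer with $7\sqrt s\,\nu^{1/3}\le\rho$. The exact learner halts with probability one, with a hypothesis equal to $f$. In expectation it asks $O(ns^2k^2)$ membership queries and $O(n^2s^2k^2)$ equivalence queries, and runs in time $\mathrm{poly}(n,s,1/\gamma)$.*

### 4.4 Distribution-free learning

**Theorem 4.4.** *Let $\mathcal C$ be a class with a size measure such that:*

- **A.** *every member of size $s$ is $\mathrm{poly}(n,s)$-coverable;*
- **B.** *fixing variables keeps a function in $\mathcal C$ and does not increase its size;*
- **C.** *$\mathcal C$ is PAC learnable in polynomial time with correct membership queries.*

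*Then $\mathcal C$ is PAC learnable from the faulty teacher in time $\mathrm{poly}(n,s,1/\gamma,1/\varepsilon,1/\delta)$. On the success event, the labels of random examples are used only at points of probability at least $1/(2K)$, where $K$ is polynomial in the same parameters.*

Consequently, if the examples are also labelled by the faulty teacher, the error is at most $\varepsilon$ plus the mass of those points. By Section 2.2, some such term is unavoidable.

## 5 Families of Formulas That Fit Our Framework

### 5.1 Horn formulas

**Corollary 5.1.** *Horn formulas with $s$ clauses are exactly learnable from the faulty teacher in expected time $\mathrm{poly}(n,s,1/\gamma)$, using only Horn formulas as hypotheses. They are also PAC learnable from this teacher in polynomial time.*

### 5.2 Monotone DNF

For a monotone target, a zero on the diagonal forces its whole row to be zero. Row sums are then enough for decoding, which gives a better bound.

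**Proposition 5.1.** *Monotone DNF formulas with $s$ terms are exactly learnable from the faulty teacher in expected polynomial time, using only monotone DNF hypotheses and $\tilde O(n^5s^{14}/\gamma^4)$ queries in expectation.*

### 5.3 Decision trees and related classes

**Proposition 5.2.** *A function with a DNF of at most $s$ terms and a CNF of at most $s$ clauses is $s$-coverable. In particular, so is a decision tree with $s$ leaves. A DNF with $\ell$ terms is $2^\ell$-coverable.*

**Corollary 5.2.** *Decision trees, functions with polynomial DNF and CNF size, and DNF formulas with $O(\log n)$ terms are PAC learnable from the faulty teacher in polynomial time, under every distribution.*

### 5.4 Unknown parameters

**Proposition 5.3.** *Horn formulas and monotone DNF remain exactly learnable in expected polynomial time when $s$, $\gamma$, $q_0$ and $q_1$ are unknown.*

### 5.5 Query complexity

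The epoch length in Theorem 4.3 is $k=\tilde O(n^{24}s^{60}/\gamma^{16})$. For monotone DNF it is $\tilde O(n^2s^6/\gamma^2)$. These bounds establish polynomial learnability but are far from practical, and we have not optimized them.

## 6 Conclusion

Arranging membership queries in a matrix with little overlap allows almost all of a batch to be corrected, even when no individual answer can be trusted. This gives exact learners for Horn formulas and monotone DNF under two-sided persistent noise, and distribution-free learners for decision trees and related classes. We do not obtain exact learning for all the classes of Theorem 4.4. Our analysis also does not cover error rates that vary from point to point, or counterexamples chosen with knowledge of answers not yet requested.

## References

[1] A. Agarwal, M. J. Amjad, D. Shah, D. Shen. Model agnostic time series analysis via matrix estimation. *POMACS* 2(3), 2018.

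[2] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[3] D. Angluin, M. Frazier, L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning* 9, 1992.

[4] D. Angluin, M. Kriķis, R. Sloan, G. Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning* 28, 1997.

[5] D. Angluin, D. Slonim. Randomly fallible teachers: learning monotone DNF with an incomplete membership oracle. *Machine Learning* 14, 1994.

[6] L. Bisht, N. Bshouty, L. Khoury. Learning with errors in answers to membership queries. *JCSS* 74, 2008.

[7] A. Blum, S. Rudich. Fast learning of $k$-term DNF formulas with queries. *JCSS* 51, 1995.

[8] N. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation* 123, 1995.

[9] N. Bshouty, N. Eiron. Learning monotone DNF from a teacher that almost does not answer membership queries. *JMLR* 3, 2002.

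[10] N. Bshouty, A. Owshanko. Learning regular sets with an incomplete membership oracle. *COLT*, 2001.

[11] U. Feige, J. Kilian. Heuristics for semirandom graph problems. *JCSS* 63, 2001.

[12] V. Feldman, S. Shah. Separating models of learning with faulty teachers. *Theoretical Computer Science* 410, 2009. Conference version with N. Wadhwa, *ALT*, 2007.

[13] S. Goldman, M. Kearns, R. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM J. Computing* 22, 1993.

[14] S. Goldman, H. D. Mathias. Learning $k$-term DNF formulas with an incomplete membership oracle. *COLT*, 1992.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] J. Jackson, E. Shamir, C. Shwartzman. Learning with queries corrupted by classification noise. *Discrete Applied Mathematics* 92, 1999.

[17] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Information Theory* 25, 1979.

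[18] D. Ron, R. Rubinfeld. Learning fallible deterministic finite automata. *Machine Learning* 18, 1995.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

[20] L. Valiant. A theory of the learnable. *Communications of the ACM* 27, 1984.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *JCSS* 43, 1991.

[23] L. Ye, I. Khmelnitsky, S. Haddad, B. Barbot, B. Bollig, M. Leucker, D. Neider, R. Roy. Analyzing robustness of Angluin's L\* algorithm in presence of noise. *Logical Methods in Computer Science* 20(1), 2024.

## A Useful Theorems

**Theorem A.1 (Hoeffding's inequality).** *If the $\xi_i$ are independent with mean zero and $|\xi_i|\le\sigma$, then for every fixed vector $c$,*
$$\Pr\Big[\Big|\sum_ic_i\xi_i\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sigma^2\|c\|^2}\Big).$$

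**Theorem A.2 (Matrix Hoeffding inequality [19, Theorem 1.3]).** *For such $\xi_i$ and fixed symmetric $d\times d$ matrices $B_i$,*
$$\Pr\Big[\Big\|\sum_i\xi_iB_i\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{8\sigma^2\|\sum_iB_i^2\|}\Big).$$

**Theorem A.3 (Nets [21, Chapter 4]).** *There is a set $\mathcal N$ of at most $9^m$ unit vectors such that every $m\times m$ matrix $E$ satisfies $\|E\|\le2\max_{y,y'\in\mathcal N}y^TEy'$.*

## B Decoding Analysis

### B.1 Proof of Theorem 4.1

**Lemma B.1.** *Assume Property 4.1, and let $(A,h)$ be a target rule.*

1. *If it fires on $x\cap y$, then it fires on $x$ or on $y$. Hence $f(x)=f(y)=0$ implies $f(x\cap y)=0$.*
2. *If it fires on $x$ and $A\subseteq y$, then it fires on $x\cap y$.*
3. *Suppose it fires on $w$. Then the rule $(w,h)$ fires only where $f=1$. Moreover, $(w,h)$ fires on every $x\supseteq w$ on which $(A,h)$ fires.*

*Proof.* For (1), $A$ lies in both points and $h$ is missing from at least one. For (2), $A\subseteq x\cap y$ and $h\notin x\cap y$. For (3), we have $A\subseteq w$, so $(A,h)$ fires wherever $(w,h)$ does. The last claim holds because $w\subseteq x$ and $h\notin x$. ∎

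Let $e_a=1-f(x_a)$, so that $e$ indicates the zeros in the batch.

**Lemma B.2.** *With probability at least $1-\delta$, every set $S$ of Step 1 satisfies $|\sum_{a\in S}(\hat e_a-e_a)|\le\tau$, and*
$$\|X-M\|\le\nu k,\qquad\|X\hat e-Me\|\le\nu k^{3/2}. \tag{1}$$

*Proof.* Let $B_w$ be the symmetric $0/1$ matrix of kept pairs with intersection $w$. Then $X-M=\sum_w\xi(w)B_w$.

Every row sum of $B_w$ is at most $k^{3/4}$, and the $B_w$ have disjoint supports. So the sum of row $a$ of $\sum_wB_w^2$ is
$$\sum_w\sum_b(B_w)_{ab}\sum_c(B_w)_{bc}\le k\cdot k^{3/4}.$$
The matrix $\sum_wB_w^2$ is symmetric and nonnegative, so its norm is at most $k^{7/4}$. By Theorem A.2, except with probability $2ke^{-L}$,
$$\|X-M\|\le\sigma\sqrt{8L}\,k^{7/8}\le\frac{\nu k}{2\sigma}.$$

The $x_a$ are distinct. So for any fixed set of indices, Theorem A.1 bounds $|\sum(\hat e_a-e_a)|$ by $\tau$, except with probability $2e^{-L}$. Apply this to the at most $(n+1)k^2$ sets of Step 1 and to the supports of the rows of $M$. None of these sets depends on the noise. The total failure probability is at most $2(n+3)k^2e^{-L}\le\delta$.

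Finally, $\|\hat e\|\le\sigma\sqrt k$ and $\tau\le\nu k^{5/8}/4$, so
$$\|X\hat e-Me\|\le\|X-M\|\,\|\hat e\|+\|M(\hat e-e)\|\le\tfrac12\nu k^{3/2}+\tau\sqrt k\le\nu k^{3/2}.\qquad∎$$

*Proof of Theorem 4.1.* We may assume $\nu\le1$, since otherwise the bound exceeds $k$. Work on the event of Lemma B.2.

**False marks in Step 1.** Each selected set contains at most $2\tau$ zeros, and at most $k^{3/8}$ sets are selected. This gives at most $2\tau k^{3/8}\le\nu k/2$ false marks.

**False marks in Step 2.** If $f(x_a)=0$, then $(Me)_a=0$ by Lemma B.1(1). Each false mark therefore contributes more than $\alpha^2k^2$ to $\|X\hat e-Me\|^2$. By (1), there are at most $(\nu/\alpha)^2k=\nu^{2/3}k$ of them.

**False marks in Step 3.** Let $F$ be the set of these marks. Since $M$ is symmetric and nonnegative, and $1_F\le e$, the bounds (1) give
$$\beta k|F|\le1_F^TX1_W\le1_W^TMe+\nu k^2\le1_W^TX\hat e+2\nu k^2\le(\alpha+2\nu)k^2 .$$
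The last inequality holds because no index of $W$ was marked in Step 2. Hence $|F|\le3\sqrt s\,\nu^{1/3}k$.

**Missing marks.** Let $U\subseteq W$ be the set of exposed indices that remain unmarked. Assign to each a target rule that witnesses its exposure, and group the indices by this rule. At least $|U|^2/s$ ordered pairs lie within a group, counting pairs $(a,a)$.

Let $a,b$ belong to the group of $(A,h)$, and put $w=x_a\cap x_b$. The rule fires on $w$. Thus $f(w)=1$, and $w\notin\Lambda_0$ because $a$ is exposed.

By Lemma B.1(3), the rule $(w,h)$ fires on no zero, so it passes the sum test of Step 1. When that step ended, it therefore fired on fewer than $k^{5/8}$ unmarked points. One of these was $x_b$.

Now fix $a\in U$, which also fixes $h$. At most $k^{1/4}$ values $w$ occur more than $k^{3/4}$ times in row $a$. Each accounts for fewer than $k^{5/8}$ indices $b$ in the group of $a$. Sum over $a$, and do the same with the roles of $a$ and $b$ exchanged. It follows that at most $2k^{15/8}\le\nu k^2$ within-group pairs are not kept. All other within-group pairs have $M_{ab}=1$. Hence
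$$\frac{|U|^2}{s}-\nu k^2\le1_U^TM1_U\le1_U^TM1_W\le1_U^TX1_W+\nu k^2\le\beta k|U|+\nu k^2 .$$
Solving this inequality gives $|U|\le(s\beta+\sqrt{2s\nu})\,k$.

The four counts add up to at most $(\tfrac12+1+3+1+\sqrt2)\sqrt s\,\nu^{1/3}k\le7\sqrt s\,\nu^{1/3}k$. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.3.** *With probability at least $1-\delta$, every page of size $m$ at every cut satisfies $\|X-M\|\le8\sigma\sqrt{nm}$.*

*Proof.* For a fixed page, the entries of $X-M$ are independent. By Theorems A.1 and A.3, the bound fails with probability at most $2\cdot81^me^{-8nm}$. There are at most $(n+1)2^{nm}$ pages. The total failure probability is at most $2e^{-1.9nm}\le e^{-m}\le\delta$. ∎

**Lemma B.4.** *On this event, the decoder makes at most $15s(\sigma^2n)^{1/4}m^{3/4}$ errors on each page.*

*Proof.* Assign each index $a$ to a rectangle of the cover that contains $(u_a,v_a)$. This partitions the ones of the diagonal into at most $s$ groups, and likewise the zeros. For each group $C$, the matrix $M$ is constant on $C\times C$.

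Put $\pi_a^*=f(x_a)$. Let $P^*=\sum_C1_C1_C^T$, summed over the groups of ones, and define $Q^*$ in the same way from the groups of zeros. By Cauchy–Schwarz, this solution is feasible. Also $c_M(P^*,Q^*)=0$ and $\operatorname{tr}P^*+\operatorname{tr}Q^*=m$.

Feasible matrices are positive semidefinite, so
$$|c_X(P,Q)-c_M(P,Q)|\le\|X-M\|(\operatorname{tr}P+\operatorname{tr}Q).$$
The computed solution therefore satisfies
$$c_M(P,Q)\le3m\|X-M\|+1\le25\sigma\sqrt n\,m^{3/2}.$$

Let $d_0=\sum_{f(x_a)=0}\pi_a$ and $d_1=\sum_{f(x_a)=1}(1-\pi_a)$. Since $P$ is nonnegative, summing over the groups of zeros gives
$$\langle P,J-M\rangle\ge\sum_C1_C^TP1_C\ge\frac1s\sum_C(1_C^T\pi)^2\ge\frac{d_0^2}{s^2}.$$
In the same way, $\langle Q,M\rangle\ge d_1^2/s^2$. The number of errors after rounding is at most
$$2(d_0+d_1)\le2\sqrt2\,s\sqrt{c_M(P,Q)}\le15s(\sigma^2n)^{1/4}m^{3/4}.\qquad∎$$

By Schur complements, the program is semidefinite. Its feasible set is bounded and contains a ball of inverse-polynomial radius around $\pi_a=1/2$, $P=Q=(J+I)/3$. It can therefore be solved to the required accuracy in polynomial time [15].

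**Lemma B.5.** *At most $3nm^2$ points are left over in Step 1.*

*Proof.* Suppose that some point is left over. Let $U_t$ and $V_t$ be the sets of prefixes and suffixes of the final maximal page at cut $t$. Each has fewer than $m$ elements, and $U_0$ contains the empty string. By maximality, at every cut $t$, each leftover point has its prefix in $U_t$ or its suffix in $V_t$.

For a leftover point $x$, take the largest $t$ at which its prefix lies in $U_t$. If $t=n$, then $x\in U_n$. Otherwise $x$ consists of an element of $U_t$, one bit, and an element of $V_{t+1}$. There are at most $m+2nm^2$ such points. ∎

There are at most $k/m$ pages, so Lemmas B.3–B.5 prove Theorem 4.2. ∎

## C Exact Learning Analysis

Every slot lies in $\Lambda$. So does every point at which a membership query has been asked, because the decoders query only points of the form $z_i\cap x_a\cap x_b$.

**Lemma C.1.** *If a target rule fires on a miss $x$, then it fires on no subset of $x$ that was in $\Lambda$ when $x$ arrived.*

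*Proof.* Suppose that $(A,h)$ fires on $x$ and on a listed $w\subseteq x$. By Lemma B.1(3), the rule $(w,h)$ fires on no point of $R$, so it belongs to the hypothesis. It also fires on $x$. Then $x$ is not a miss. ∎

Call a completed epoch *good* if the index $a$ drawn in Step 3 satisfies both of the following for every slot $i$.

- **(S)** If $a$ is marked for slot $i$, then $f(z_i\cap x_a)=1$.
- **(C)** If a target rule $(A,h)$ fires on $x_a$ and $A\subseteq z_i$, then $a$ is marked for slot $i$.

**Lemma C.2.** *Given the history up to the end of Step 1, an epoch fails to be good with probability at most $s(\delta+\rho)$.*

*Proof.* The history fixes all the batches. It involves no answer outside $\Lambda_0$, so those answers still have their original independent distributions.

Fix a slot $i$. Each point $z_i\cap x_a$ with $a\in I_i$ was unlisted when $x_a$ arrived and was listed immediately afterwards. These points are thus distinct and lie outside $\Lambda_0$, so Theorem 4.1 applies.

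Suppose that $a$ meets the premise of (C). By Lemma B.1(2), the rule fires on $z_i\cap x_a$. By Lemma C.1, this point was unlisted, so $a\in I_i$. The same lemma shows that $a$ is exposed in this batch.

Hence, with probability at least $1-\delta$, at most $\rho k$ indices violate (S) or (C) for slot $i$. There are at most $s$ slots, and $a$ is drawn uniformly after decoding. A union bound completes the proof. ∎

The next lemma is the argument of [3]. We include it to check that (S) and (C) are all that it needs.

**Lemma C.3.** *If all completed epochs of a run are good, then the run has at most $s$ slots and has completed at most $s(n+1)$ epochs.*

*Proof.* We maintain the following invariant for every slot $j$: we have $f(z_j)=1$, and if a target rule $(A,h)$ fires on $z_j$, then $A\not\subseteq z_i$ for all $i<j$. In particular, no rule fires on two slots, so there are at most $s$ slots.

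Suppose that $x=x_a$ is appended. Then $f(x)=1$ because $x$ is a miss. Since $a$ was marked for no slot, (C) gives the rest of the invariant.

Suppose instead that $z_j$ is replaced by $z_j\cap x$. By (S), $f(z_j\cap x)=1$. Shrinking $z_j$ preserves the invariant for all other slots. Let $(A,h)$ fire on $z_j\cap x$. By Lemma B.1(1), it fires on $z_j$ or on $x$. In the first case, the old invariant gives $A\not\subseteq z_i$ for all $i<j$. In the second case, (C) gives the same conclusion, because $j$ was the first slot for which $a$ was marked.

Each replacement strictly shrinks its slot: $z_j$ was listed when $x_a$ arrived, whereas $z_j\cap x_a$ was not, since $a\in I_j$. So each slot accounts for at most $n+1$ epochs. ∎

*Proof of Theorem 4.3.* By Lemma C.3, a run is abandoned only if one of its at most $G$ epochs is not good. By Lemma C.2, this has probability at most $Gs(\delta+\rho)=1/2$, whatever happened in earlier runs.

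A run receives at most $Gk$ misses and adds at most $2sGk^2$ points to $\Lambda$. Every counterexample that is not a miss permanently deletes at least one rule. So at any time there have been at most $(n+1)|\Lambda|$ such counterexamples. Every run therefore ends, either by being abandoned or with a successful equivalence query.

The number of runs is dominated by a geometric random variable of mean $2$. Since answers are stored, the number of membership queries is at most $|\Lambda|$. This gives both query bounds. All computation is polynomial in $n$, $k$, $|\Lambda|$ and $|R|$, and $k=\tilde O(\sigma^{16}s^{12}\rho^{-24})$. ∎

## D Distribution-Free Learning Analysis

*Proof of Theorem 4.4.* Run $\mathcal A$ with accuracy and failure probability both equal to $\varepsilon'=\varepsilon\delta/32$. Let $B$ be the resulting bound on its examples and queries. Let $\bar s$ be the cover bound from condition A, and use it in the Page decoder. Choose polynomially bounded integers $m\ge\ln(4/\delta)$ and $K$ such that
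$$\rho:=15\bar s\Big(\frac{\sigma^2n}{m}\Big)^{1/4}\le\frac{\varepsilon}{16nB},\qquad K\ge\frac{24nBm^2}{\varepsilon}.$$

**Cells.** Take a first sample of size $O(K^2(n+\log(1/\delta)))$. By Hoeffding's inequality, with probability $1-\delta/4$ the frequency of every prefix is within $1/(2K)$ of its probability. Then every cell has mass at most $2/K$, and every heavy point has mass at least $1/(2K)$.

There are at most $K$ heavy prefixes of each length, and hence at most $2nK$ cells. The cells and the heavy points partition the cube. The stored labels of the heavy points are correct.

With probability $1-\delta/4$, a second sample of polynomial size places $B$ points in every cell of mass at least $\varepsilon/(8nK)$. The cells without a copy of $\mathcal A$ then have total mass at most $\varepsilon/4$.

**Correctly answered copies.** Compare each copy with an ideal copy that has the same examples and random bits but receives correct labels. Given the cell counts, the examples in a cell are independent draws from $D$ conditioned on that cell. By conditions B and C, each ideal copy has expected conditional error at most $2\varepsilon'$. By Markov's inequality, with probability $1-\delta/4$ the ideal copies contribute total error at most $\varepsilon/4$.

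**Wrongly answered copies.** With probability $1-\delta/4$, the event of Theorem 4.2 holds. It covers all batches, including those that depend on earlier answers. The requests in one round are distinct because the cells are disjoint.

Over $B$ rounds, at most $B(2nK\rho+3nm^2)$ copies therefore receive a wrong label. Their cells have total mass at most
$$4nB\rho+\frac{6nBm^2}{K}\le\frac\varepsilon2 .$$
Every other copy agrees with its ideal copy. Adding the three error terms and the four failure probabilities completes the proof. ∎

## E Model Analysis

### E.1 Proof of Corollary 5.1

Negate the target and the answers, and apply Theorem 4.3. The negation of each hypothesis is a Horn formula.

For PAC learning, replace each equivalence query by a test on fresh examples, as in [2]. These examples are independent of the teacher's table, so the counterexamples come from an on-line adversary. Stopping after $O(\log(1/\delta))$ runs gives a polynomial time bound. ∎

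### E.2 Proof of Proposition 5.1

Allow only the head $\bot$ in the hypothesis, which is then a monotone DNF. Lemmas C.1 and C.3 are unchanged. Replace the decoder in Step 2 by the following rule. Put $\tau=\sigma\sqrt{2k\ln(2k/\delta)}$, and mark $a\in I_i$ if the sum of $Y$ over the set
$$\{z_i\cap x_a\cap x_b:b\in[k]\}\setminus\Lambda_0$$
exceeds $\tau$. Each distinct point is counted once.

Fix $i$ and condition on the history as in Lemma C.2. By Theorem A.1, with probability $1-\delta$ all these sums are within $\tau$ of their means. If $f(z_i\cap x_a)=0$, the mean is zero by monotonicity. So (S) holds for every $a$.

Now let $A$ be a target term contained in $z_i\cap x_a$. By Lemma C.1, $a\in I_i$. For each $b\ge a$ with $A\subseteq x_b$, the same lemma shows that $z_i\cap x_a\cap x_b$ was unlisted when $x_b$ arrived. It was listed immediately afterwards. These points are therefore distinct, lie outside $\Lambda_0$, and have value $1$.

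Thus $a$ is marked unless it is among the last $2\tau$ indices $b$ with $A\subseteq x_b$. At most $2s\tau$ indices violate (C).

Lemma C.2 now holds as soon as $2s\tau\le\rho k$. With $\delta=\rho=1/(4sG)$, this requires only $k=\tilde O(n^2s^6/\gamma^2)$. Each listed point contributes one rule, so the proof of Theorem 4.3 gives $O(ns^2k^2)$ queries of each kind. ∎

### E.3 Proofs of Proposition 5.2 and Corollary 5.2

The points satisfying a term form a subcube, as do the points falsifying a clause. A subcube is a rectangle at every cut. A decision tree with $s$ leaves has a DNF and a CNF of size at most $s$.

For a DNF with $\ell$ terms, a row of the Page matrix depends only on which terms are consistent with its prefix. There are thus at most $2^\ell$ distinct rows. Each gives one all-one and one all-zero rectangle. This proves the proposition.

For the corollary, take the size of a function to be the larger of its DNF and CNF sizes. For an $\ell$-term DNF, take it to be $2^\ell$. Condition A is the proposition, and condition B is immediate.

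With correct membership and equivalence queries, Bshouty [8] learns any function in time polynomial in $n$ and its DNF and CNF sizes. Blum and Rudich [7] learn $\ell$-term DNF in time $\mathrm{poly}(n,2^\ell)$. The conversion of [2] then gives condition C. ∎

### E.4 Proof of Proposition 5.3

The proofs above use $s$ and $\sigma$ only as upper bounds. Proceed in stages $j=1,2,\dots$, keeping $\Lambda$ and $R$ throughout. In stage $j$, use $2^j$ for both bounds. Let $N\ge2^j$, with $N=\mathrm{poly}(n,2^j)$, bound the number of membership queries in one run. This bound does not depend on the initial list.

Consider all pairs $(q_0',q_1')$ on a grid of mesh $1/(4N)$ in $[0,1]^2$ with $q_1'-q_0'\ge2^{-j}$. For each pair, perform $2^j$ runs using those rates. The total cost through stage $j$ is $\mathrm{poly}(n,2^j)$. Whenever the learner halts, an equivalence query has certified its output.

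Suppose that $2^j\ge\max(s,2/\gamma)$. Then some pair is within $1/(4N)$ of the true rates in both coordinates. During a run with this pair, couple the new answers with those of a teacher whose rates are $(q_0',q_1')$. The two executions differ with probability at most $1/4$. So the run succeeds with probability at least $1/4$, whatever the earlier history.

The stage therefore fails with probability at most $(3/4)^{2^j}$, and the expected total cost is $\mathrm{poly}(n,s,1/\gamma)$. ∎
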